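\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fa}{\mathfrak{a}}
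\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\err}{\mathsf{e}}

\begin{document}

\title[Lower bounds for two-level weighted Schwarz methods]{Lower bounds for two-level weighted Schwarz methods with minimal overlap for time-harmonic Maxwell equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We ask how small the coarse space in the hybrid weighted Schwarz preconditioner of Li and Hu can be when the overlap is minimal. The domain is a cube, divided into cubic subdomains of size $H\gtrsim\kappa^{-1}$ that overlap by a fixed number of mesh layers. We use N\'ed\'elec elements of fixed order on a periodic tetrahedral mesh of size $h\sim\kappa^{-1-\gamma}$, $0<\gamma\le1$, and any absorption $1\le\epsilon\le\kappa^2$. The one-level preconditioner may be corrected by an arbitrary operator of rank at most $s/(Hh^2)$. For large wave numbers $\kappa$ and $C((\kappa h)^2+(h/H)\log^2\kappa)\le s\le\log^{-6}\kappa$, the least worst-case number of GMRES iterations that reduces the residual by $\kappa^{-1}$ is, up to constant factors,
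\[
\min\big\{(\kappa^2h^2s\log\kappa)^{-1/13},\ (s\log\kappa)^{-1/5}\big\}\log\kappa .
\]
The lower bound applies to every coarse space. The upper bound is attained by an algebraic correction, which need not be of Galerkin type. In this setting a convergence rate independent of $\kappa$ forces the coarse space to be as large as the whole interface system, up to one logarithm.

\section{Introduction}

Let $\Omega=(0,1)^3$. We study the iterative solution of the Maxwell impedance problem
\begin{equation}\label{eq:maxwell}
\left\{\begin{aligned}
&\curl\curl\bE-(\kappa^2+\ii\epsilon)\bE=\mathbf J&&\text{in }\Omega,\\
&\curl\bE\times\mathbf n-\ii\kappa\bE_T=\mathbf g&&\text{on }\partial\Omega,
\end{aligned}\right.
\end{equation}
with a large wave number $\kappa$ and absorption $\epsilon$. Here $\bE_T$ is the tangential part of $\bE$.

Li and Hu \cite{LH}, extending their work on the Helmholtz equation \cite{HL}, combine the weighted additive Schwarz method with local impedance problems (WASI) with a spectral coarse space. They show that GMRES converges at a uniform rate if the eigenvalue tolerance is small enough, with constants that do not depend on the overlap. The dimension of the coarse space is not estimated. They also propose an economical coarse space, and report that its iteration counts hardly grow even with minimal overlap. One may therefore hope that a better tolerance, or a better choice of local functions, gives a small coarse space that is robust with minimal overlap.

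The earlier results that we know do not decide this question. For two-level Helmholtz preconditioners, recent analyses give sufficient conditions for fast convergence \cite{CDFGL,FGLL,GST}, and sharpness is examined numerically in \cite{GST}. The one-level method has been expressed through impedance-to-impedance maps for Helmholtz problems \cite{GGS,LS} and for Maxwell problems \cite{CGSY}, with convergence results for strips. Fourier analysis gives its convergence factors at the continuous level on half-spaces and waveguides, and shows that evanescent modes are damped slowly when the overlap is small \cite{DGG,DTT}. The corresponding discrete spectra are computed in \cite{BDHR}. For positive definite problems, Brenner \cite{Bre} proved lower bounds on the condition number of two-level additive Schwarz methods with small overlap and a grid coarse space.

In this paper we treat the discrete method on a three-dimensional array of cubic subdomains of size $H\sim\kappa^{-\beta}$, $0\le\beta\le1$, that overlap by a fixed number of mesh layers. The mesh is a periodic tetrahedral mesh of size $h\sim\kappa^{-1-\gamma}$, $0<\gamma\le1$, and $1\le\epsilon\le\kappa^2$. This is the geometry of the experiments in \cite{LH}. The interfaces carry about $n_\Gamma=H^{-1}h^{-2}$ unknowns. Put
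\begin{equation}\label{eq:m}
\begin{gathered}
t=\kappa h,\qquad s_0=t^2+\frac hH\log^2\kappa,\\
\fm(s)=\min\big\{(t^2s\log\kappa)^{-1/13},\ (s\log\kappa)^{-1/5}\big\}.
\end{gathered}
\end{equation}
We prove the following for large $\kappa$ and worst-case right-hand sides.
\begin{itemize}
\item If $s_0\le s\le1/\log\kappa$, then after any correction of rank at most $sn_\Gamma$, GMRES needs at least $c\,\fm(s)$ steps to halve the residual, and at least $c\,\fm(s)\log\kappa$ steps to reduce it by $\kappa^{-1}$ (Theorem \ref{thm:lower}).
\item If $Cs_0\le s\le\log^{-6}\kappa$, some correction of that rank achieves the second count up to a constant factor (Theorem \ref{thm:upper}). This is an existence result in exact arithmetic. We do not show that a Galerkin coarse space achieves it.
\item A rate independent of $\kappa$ requires a coarse space of dimension at least $c\,n_\Gamma/\log\kappa$, while dimension $Cn_\Gamma$ already gives a direct solver (Corollary \ref{cor:robust}).
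\end{itemize}
Thus, with minimal overlap, no change of tolerance or of eigenvalue problem can shrink the robust coarse space of \cite{LH} by more than a logarithmic factor.

The exponents arise as follows. An evanescent mode of frequency $\lambda/h$ on a face produces an eigenvalue close to $\delta\lambda-2\ii t/\lambda$, where $\delta$ is the number of shared layers. These eigenvalues lie near two perpendicular half-axes. In $M$ steps a correction of rank $r$ can influence about $Mr$ modes, and the remaining ones determine the rate through the angles $3\pi/2$ and $2\pi$ that they leave free around the origin. To prove this we locate the eigenvalues for the discrete problem, in which the overlap is no wider than the mesh size times a constant. We then show that propagating modes, cross edges and cross points together form a perturbation of rank $O(s_0n_\Gamma)$. The use of potential theory for Krylov methods is classical \cite{DrTT}, and so is the linear algebra of low-rank perturbations \cite{Tho,MMNP}; see also \cite{CSE}.

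Section \ref{sec:pre} fixes the setting, and Section \ref{sec:half} analyses discrete half-space problems. Section \ref{sec:red} reduces the one-level operator to these problems. The lower bound is proved in Section \ref{sec:lower} and the upper bound in Section \ref{sec:upper}. Section \ref{sec:cor} returns to the two coarse spaces of \cite{LH}. A compactness lemma and two estimates from potential theory are proved in the appendices.

\section{Preliminary}\label{sec:pre}

\subsection{Notations}
We write $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ products on volumes and surfaces. The symbol $\|\cdot\|$ denotes either $L^2$ norm, or the induced operator norm. The constants $c,C>0$, and those hidden in $\lesssim$, $\sim$ and $O(\cdot)$, depend only on quantities that are declared fixed. A quantity is \emph{polynomially bounded} if it is at most $\kappa^C$. Throughout, $\kappa$ is sufficiently large.

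\subsection{Variational problem and its discretization}

\begin{assumption}\label{ass:mesh}
The mesh is obtained by scaling by $h$ a fixed conforming $\mathbb Z^3$-periodic tetrahedral refinement of the unit cubic grid. The numbers $1/H\ge2$ and $n=H/h$ are integers. The subdomains $\Omega_l$, $1\le l\le N=H^{-3}$, are the cubes of side $H$ in the uniform partition of $\Omega$, enlarged inside $\Omega$ by a fixed number $\nu\ge1$ of layers of grid cells. We put $\delta=2\nu$.
\end{assumption}

\begin{assumption}\label{ass:par}
For fixed $0<\gamma\le1$ and $0\le\beta\le1$,
\[
h\sim\kappa^{-1-\gamma},\qquad H\sim\kappa^{-\beta},\qquad 1\le\epsilon\le\kappa^2 .
\]
\end{assumption}

Both assumptions are in force from now on. They give $t\sim\kappa^{-\gamma}$, $n\gtrsim1/t$ and $n_\Gamma=Nn^2$.

Let $V_h$ be the N\'ed\'elec space of the first kind and of fixed order $p\ge1$. The operator $A:V_h\to V_h$ is defined by $(A\bv,\bw)=a(\bv,\bw)$, where
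\[
a(\bv,\bw)=(\curl\bv,\curl\bw)-(\kappa^2+\ii\epsilon)(\bv,\bw)-\ii\kappa\langle\bv_T,\bw_T\rangle_{\partial\Omega}.
\]
Replacing $\Omega$ by $\Omega_l$ gives $a_l$ and $A_l$ on $V_h(\Omega_l)$. Taking imaginary parts shows that $\|A^{-1}\|\le1$ and $\|A_l^{-1}\|\le1$.

\subsection{Two-level preconditioners and GMRES}
Let $R_l$ be the restriction to $\Omega_l$, and let $E_l$ extend by zero degrees of freedom. Let $D_l$ multiply by $\chi_l$ and then interpolate, where $\{\chi_l\}$ is a continuous nonnegative partition of unity with $\operatorname{supp}\chi_l\subset\overline\Omega_l$. Either the standard interpolant or that of \cite[Appendix A]{LH} may be used. The one-level preconditioner is
\[
B_1^{-1}=\sum_lD_lE_lA_l^{-1}E_l^* .
\]
We need only the following properties of the weights. The operators $D_lE_l$ are polynomially bounded, and $\sum_lD_lE_lR_l=I$. The function $D_lE_l\bv$ vanishes outside $\Omega_l$ and on every element where $\bv$ vanishes. It equals $\bv$ on every element that lies in $\Omega_l$ alone.

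\begin{definition}
A \emph{two-level preconditioner of rank $r$} is an operator $B^{-1}$ on $V_h$ with $\rank(B^{-1}-B_1^{-1})\le r$.
\end{definition}

For a coarse space $V_0$ with inclusion $E_0$ and $A_0=E_0^*AE_0$, the hybrid preconditioner of \cite{LH} is
\begin{equation}\label{eq:hybrid}
B^{-1}=B_1^{-1}+E_0A_0^{-1}E_0^*(I-AB_1^{-1}).
\end{equation}
It is a two-level preconditioner of rank $\dim V_0$. Additive and Petrov--Galerkin corrections are covered as well.

GMRES may use any inner product norm with $\kappa^{-c_*}\|\bv\|\le\|\bv\|_\bullet\le\kappa^{c_*}\|\bv\|$, where $c_*$ is fixed. This includes the energy norm of \cite{LH} and the Euclidean norm of the coefficients. It also includes $\|A\,\cdot\|$, which corresponds to right preconditioning. For $P=B^{-1}A$ the worst-case residual reduction is
\[
\psi_m(P)=\max_{\bv\ne0}\ \min_{\deg q\le m,\ q(0)=1}\frac{\|q(P)\bv\|_\bullet}{\|\bv\|_\bullet}.
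\]
Restarting shows that
\begin{equation}\label{eq:restart}
\psi_{km}(P)\le\psi_m(P)^k .
\end{equation}

\section{Stability and spectral results for half-space problems}\label{sec:half}

In this section lengths are measured in units of $h$. For $\theta\in[-\pi,\pi]^2\setminus\{0\}$ put
\[
\lambda=|\theta|,\qquad\tau=t/\lambda,\qquad\eta=1+\ii\epsilon/\kappa^2,\qquad e_\theta=e^{\ii(\theta_1x_1+\theta_2x_2)}.
\]
A function is quasi-periodic if it is $e_\theta$ times a function that is $\mathbb Z^2$-periodic in $(x_1,x_2)$. Integrals are taken over one period. Let $V$ and $Z$ be the spaces of square integrable quasi-periodic N\'ed\'elec and nodal functions on $\{x_3>0\}$, with interpolants $\br$ and $\mathcal I$. Let $X=X_\theta$ be the space of tangential traces of $V$. It has fixed finite dimension and is the same on all planes $x_3=k\in\mathbb Z$. For a function $g$ on such a plane put
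\[
\hat g=\int g\,\overline{e_\theta},\qquad g^\flat=g-\hat g\,e_\theta,\qquad\|g\|_*=\lambda^{-1/2}|\hat g|+\|g^\flat\| .
\]
Then $\|g\|\lesssim\|g\|_*\lesssim\lambda^{-1/2}\|g\|$. After division by $-\ii t$, the impedance form on the half-space is
\[
\fa(\bE,\bv)=\langle\bE_T,\bv_T\rangle-(\bB,\curl\bv)-\ii t\eta(\bE,\bv),\qquad\bB=\frac{\curl\bE}{\ii t}.
\]

\subsection{Discrete stability}

\begin{lemma}\label{lem:tools}
{\rm(1)} Every $\bv\in V$ splits as $\bv=\nabla\phi+\bv'$ with $\phi\in Z$, $\bv'\in V$ and
\[
\lambda\|\bv'\|+\lambda^{1/2}|\widehat{\bv'_T}|+\|(\bv_T')^\flat\|\lesssim\|\curl\bv\| .
\]
{\rm(2)} Every $\phi\in Z$ satisfies $\|\nabla_T\phi\|_*\lesssim\|\nabla\phi\|$. Some $\tilde\phi\in Z$ with the same trace satisfies $\|\nabla\tilde\phi\|\lesssim\|\nabla_T\phi\|_*$.

\noindent{\rm(3)} The $L^2$ projection $\Pi$ onto the tangential gradients $\nabla_TZ$ satisfies $\|\Pi g\|_*\lesssim\|g\|_*$.
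\end{lemma}

\begin{proof}
(1) Extend $\curl\bv$ by reflection to a divergence-free field $\mathbf b$ on the whole space, and put $\ba=\curl(-\Delta)^{-1}\mathbf b$. The tangential frequencies $\theta+2\pi k$ have modulus at least $\lambda$, and at least $\pi$ if $k\neq0$. Hence $\curl\ba=\mathbf b$ and
\[
\lambda\|\ba\|+\lambda^{1/2}|\widehat{\ba_T}|+\|\ba_T^\flat\|\lesssim\|\nabla\ba\|\lesssim\|\curl\bv\| .
\]
On the half-space $\curl\ba$ is a Raviart--Thomas function. So $\bv'=\br\ba$ is defined, has the same curl, and satisfies $\|\ba-\bv'\|\lesssim\|\nabla\ba\|$ on each element \cite[Lemma 4.6]{Hip}. Trace and inverse inequalities give the same bound for $(\ba-\bv')_T$. Finally, the curl-free field $\bv-\bv'$ has a potential in $Z$, because $\theta\ne0$.

(2) We have $\widehat{\nabla_T\phi}=\ii\theta\hat\phi$ and $\lambda|\hat\phi|^2\lesssim\|\nabla\phi\|^2$. An inverse inequality gives $\|\nabla_T\phi\|\lesssim\|\nabla\phi\|$, and the first claim follows. The function $\phi_1=\mathcal I(\hat\phi\,e_\theta e^{-\lambda x_3})$ has $\|\nabla\phi_1\|\lesssim\lambda^{1/2}|\hat\phi|$. The trace of $\phi-\phi_1$ has norm $\lesssim\|\phi^\flat\|+\lambda^2|\hat\phi|\lesssim\|\nabla_T\phi\|$. Extend this trace by zero nodal values and add it to $\phi_1$.

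(3) The vector $\widehat{\Pi g}$ is parallel to $\theta$. The tangential gradient $y_0=\nabla_T\mathcal Ie_\theta/(\ii\lambda)$ equals $e_\theta\theta/\lambda+O(\lambda)$. So $\langle\Pi g,y_0\rangle=\langle g,y_0\rangle$ gives $|\widehat{\Pi g}|\le|\hat g|+C\lambda\|g\|$.
\end{proof}

\begin{theorem}\label{thm:stab}
There is $c_0>0$ such that for $\tau\le c_0$ and all square integrable $g,\bF_1,\bF_2$ the problem
\begin{equation}\label{eq:half}
\fa(\bE,\bv)=\langle g,\bv_T\rangle+(\bF_1,\curl\bv)+t(\bF_2,\bv)\qquad\forall\bv\in V
\end{equation}
has a unique solution $\bE\in V$, and $\|\bE\|+\|\bB\|\lesssim\|g\|_*+\|\bF_1\|+\|\bF_2\|$.
\end{theorem}

\begin{proof}
Call the left and right sides of the estimate $\mathcal U$ and $\mathcal D$. Split $\bE=\nabla\phi+\bE'$ by Lemma \ref{lem:tools}(1). Then
\begin{equation}\label{eq:Eprime}
\|\bE'\|+\|\bE'_T\|_*\lesssim\tau\|\bB\|,\qquad|\langle y,\bE_T'\rangle|\lesssim t\|y\|_*\|\bB\|\quad\text{for all }y .
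\end{equation}
Put $y=\Pi(\bE_T-g)$. Testing with a gradient gives
\[
\langle y,\nabla_T\varphi\rangle=t(\ii\eta\bE+\bF_2,\nabla\varphi)\qquad\forall\varphi\in Z.
\]
Choose $\varphi$ with $\nabla_T\varphi=y$ and $\|\nabla\varphi\|\lesssim\|y\|_*$. Since $\lambda\|y\|_*^2\lesssim\|y\|^2$, we obtain $\|y\|_*\lesssim\tau(\mathcal U+\mathcal D)$. From $\nabla_T\phi=y+\Pi(g-\bE'_T)$ it follows that
\[
\|\nabla_T\phi\|_*+\|\bE_T\|_*\lesssim\mathcal D+\tau\mathcal U .
\]
Next choose $\varphi=\phi-\tilde\phi$, which has zero trace. This gives $\|\nabla\varphi\|\lesssim\|\nabla\tilde\phi\|+\|\bE'\|+\|\bF_2\|$, and hence $\|\bE\|\lesssim\mathcal D+\tau\mathcal U$. Finally take $\bv=\bE'$ in \eqref{eq:half}. By \eqref{eq:Eprime},
\[
t\|\bB\|^2\lesssim t\|\bB\|\big(\|\bE_T-g\|_*+\|\bF_1\|+\tau\|\bE\|+\tau\|\bF_2\|\big).
\]
Thus $\mathcal U\lesssim\mathcal D+\tau\mathcal U$, which proves the estimate for small $\tau$.

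Every bounded functional on $V$ has the form in \eqref{eq:half}. The adjoint problem is the complex conjugate of the problem for $-\theta$, so it obeys the same estimate. Existence and uniqueness follow.
\end{proof}

From now on $\tau\le c_0$. The fixed constant $c_0$ will be decreased finitely many times in this section.

\subsection{The discrete impedance map}
For $g\in X$ let $\bE$ solve \eqref{eq:half} with $\bF_1=\bF_2=0$. On the plane $x_3=k\ge0$ define $f_k,j_k\in X$ by
\begin{equation}\label{eq:j}
f_k=\bE_T,\qquad\langle j_k,\bv_T\rangle=(\bB,\curl\bv)_{x_3>k}+\ii t\eta(\bE,\bv)_{x_3>k}\quad\forall\bv\in V .
\end{equation}
Then $g=f_0-j_0$. We put
\[
S_+g=f_\delta+j_\delta,\qquad Yg=f_1-j_1 .
\]
By uniqueness, $Y^kg=f_k-j_k$, and the solution with these data is $\bE$ shifted by $k$ layers. The half-space $\{x_3<\delta\}$ gives in the same way a map $S_-$, from data on $x_3=\delta$ to data on $x_3=0$. It obeys the same estimates, since the reflected mesh is also periodic. One Schwarz step for the two half-spaces is
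\[
S(\theta)=\begin{pmatrix}0&S_+\\S_-&0\end{pmatrix}\quad\text{on }X^2 .
\]

The continuous counterpart is well known \cite{DGG,DTT}. Let $\sigma=\lambda(1-\tau^2\eta)^{1/2}$, $\be_\parallel=\theta/\lambda$ and $\be_\perp=\be_3\times\be_\parallel$. The decaying solutions of frequency $\theta$ are spanned by
\[
\be_\perp e_\theta e^{-\sigma x_3}\qquad\text{and}\qquad(\be_\parallel+\ii\lambda\sigma^{-1}\be_3)e_\theta e^{-\sigma x_3}.
\]
For them \eqref{eq:j} holds with $j=\be_3\times\bB$, which equals $\sigma f/(\ii t)$ and $\ii t\eta f/\sigma$ respectively. In the basis $\be_\perp,\be_\parallel$ the continuous map is therefore $S^c=\operatorname{diag}(-z_1,z_2)$ for both half-spaces, where
\[
z_i=\frac{\sigma+\ii t\eta_i}{\sigma-\ii t\eta_i}\,e^{-\sigma\delta},\qquad\eta_1=1,\quad\eta_2=\eta .
\]
We have $|z_i|\le e^{-\delta\re\sigma}$, because $\im(\bar\sigma\eta_i)\ge0$. The functions $w_i=1-z_i$ are analytic in $(\lambda,\tau)$ near $0$, and
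\begin{equation}\label{eq:wi}
w_i=\delta\lambda-2\ii\eta_i\tau+O((\lambda+\tau)^2).
\end{equation}
Since $\re\eta_i=1$, each map $(\lambda,\tau)\mapsto w_i$ is uniformly bi-Lipschitz on $[0,c_0]^2$.

Let $(\bE^c,\bB^c)$ be the continuous solution with data $\hat g\,e_\theta$. Both fields are $O(|\hat g|e^{-\lambda x_3/2})$, and each derivative gains a factor $\lambda$. A tilde will denote the discrete quantity minus the continuous one. Put
\[
\Sigma=\{0<x_3<\delta+1\},\qquad\err(g)=\|\tilde\bE\|_\Sigma+\|\tilde\bB\|_\Sigma+\lambda|\hat g| .
\]
The overlap term $\delta\lambda$ in \eqref{eq:wi} has the same order as the local discretization error. The extra factor $\lambda+\tau$ in \eqref{eq:super} is what allows us to identify it.

\begin{lemma}\label{lem:compare}
For $g\in X$,
\begin{gather}
\|\tilde\bE\|+\|\tilde\bB\|\lesssim\|g^\flat\|+\lambda^{1/2}|\hat g|,\label{eq:global}\\
\|g^\flat\|+\|(S_+g)^\flat\|\lesssim\err(g),\qquad|\widehat{S_+g}-S^c\hat g|\lesssim(\lambda+\tau)\err(g),\label{eq:super}\\
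\|\bE\|_\Sigma+\|S_+g\|+\|Yg\|\lesssim\|g\|,\qquad|\widehat{Yg}-\hat g|\lesssim\lambda\|g\| .\label{eq:Y}
\end{gather}
\end{lemma}

\begin{proof}
We have $\fa(\bE-\br\bE^c,\bv)=\langle g^\flat,\bv_T\rangle+\fa(\bE^c-\br\bE^c,\bv)$. The magnetic field of $\bE^c-\br\bE^c$ is the Raviart--Thomas interpolation error of $\bB^c$. Both interpolation errors are $O(\lambda|\hat g|e^{-\lambda x_3/2})$, so Theorem \ref{thm:stab} gives \eqref{eq:global}. Inverse inequalities, and \eqref{eq:j} with test functions that vanish above $x_3=k+1$, give
\begin{equation}\label{eq:traces}
\|\tilde f_k\|+\|\tilde j_k\|+\|\tilde B_3\|_{x_3=k}\lesssim\|(\tilde\bE,\tilde\bB)\|_{k<x_3<k+1}+\lambda|\hat g| .
\end{equation}
This proves the first estimates in \eqref{eq:super} and \eqref{eq:Y}.

Let $\mathsf f_k,\mathsf j_k\in\mathbb C^2$ be the coefficients of $e_\theta$ in $\tilde f_k,\tilde j_k$, for $0\le k\le\delta$. Let $\bw=\mathbf c\,e_\theta$, with $\mathbf c$ a constant tangential unit vector. Then $\curl\bw$, $\curl\br\bw$ and $\bw-\br\bw$ are $O(\lambda)$. Apply Green's formula to $\tilde\bE$ and $\bw$ on $0<x_3<k$. Also subtract \eqref{eq:j} at the levels $0$ and $k$, with $\bv=\br\bw$ between them. Since $t\le\lambda$, we obtain
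\begin{equation}\label{eq:drift}
|\mathsf f_k-\mathsf f_0|+|\mathsf j_k-\mathsf j_0|\lesssim\lambda\,\err(g).
\end{equation}
The same computation for $(\bE,\bB)$ itself gives the second estimate in \eqref{eq:Y}.

On $x_3=0$, the identity $\partial_1\tilde E_2-\partial_2\tilde E_1=\ii t\tilde B_3$ gives $|\mathsf f_0\cdot\be_\perp|\lesssim\tau\err(g)$. Now use $\bv=\nabla\mathcal I(e_\theta(1-x_3)_+)$ in \eqref{eq:j}. It has zero curl and trace $\ii\theta e_\theta+O(\lambda^2)$, so $|\mathsf j_0\cdot\be_\parallel|\lesssim(\lambda+\tau)\err(g)$. Finally $\mathsf f_0=\mathsf j_0$, because $\tilde f_0-\tilde j_0=g^\flat$. Hence both components of both vectors are $O((\lambda+\tau)\err(g))$. Together with \eqref{eq:drift}, this completes \eqref{eq:super}.
\end{proof}

\subsection{Spectrum and decay}

\begin{theorem}\label{thm:symbol}
Let $\tau\le c_0$. Every eigenvalue $w$ of $I-S(\theta)$ satisfies $|1-w|\le1-c\lambda$. If $|w|<c$, then $\lambda\le c_0$ and
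\begin{equation}\label{eq:eig}
|w-w_i|\lesssim\lambda^2+t
\end{equation}
for $i=1$ or $i=2$. Conversely, if $\lambda\le c_0$, some eigenvalue satisfies \eqref{eq:eig} with $i=1$.
\end{theorem}

\begin{proof}
First let $\lambda\le c_0$. Let $g_1,g_2$ be the $L^2$ projections of $\be_\perp e_\theta,\be_\parallel e_\theta$ onto $X$. By \eqref{eq:global}, the squared errors for these data are $O(\lambda)$ on the whole half-space. So there is an integer $0\le k\le1/\lambda$ such that both errors are $O(\lambda)$ on $\Sigma+k\be_3$. Put $X^s=\operatorname{span}\{Y^kg_1,Y^kg_2\}$. By \eqref{eq:traces}, $Y^kg_i=e^{-\sigma k}g_i+O(\lambda)$, and $|e^{-\sigma k}|\sim1$. Hence $g\mapsto\hat g$ identifies $X^s$ with $\mathbb C^2$, and
\[
\|g\|\sim|\hat g|,\qquad\err(g)\lesssim\lambda|\hat g|\qquad(g\in X^s).
\]
On the complement $X^f=\{g:\hat g=0\}$ we have $\err(g)\lesssim\|g\|=\|g\|_*$. By \eqref{eq:super}, the blocks of $S(\theta)$ with respect to $(X^s)^2\oplus(X^f)^2$ satisfy
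\[
S_{ss}=\begin{pmatrix}0&S^c\\S^c&0\end{pmatrix}+O(\lambda^2+t),\quad S_{sf}=O(\lambda+\tau),\quad S_{fs}=O(\lambda),\quad S_{ff}=O(1).
\]
Here we used $\lambda(\lambda+\tau)=\lambda^2+t$.

As $\lambda+\tau\to0$, unit eigenvectors of $S_{ff}$ satisfy the hypotheses of Lemma \ref{lem:static}. So the spectral radius of $S_{ff}$ is at most $1-2c'$, for some $c'>0$, once $c_0$ is small. For $|z|\ge1-c'$ the Schur complement of $z-S_{ff}$ in $z-S(\theta)$ is then
\[
z-\begin{pmatrix}0&S^c\\S^c&0\end{pmatrix}+O(\lambda^2+t),
\]
with a remainder that is analytic in $z$. The displayed matrix is normal, with eigenvalues $\pm z_1,\pm z_2$. Hence every eigenvalue $z$ of $S(\theta)$ with $|z|\ge1-c'$ is within $C(\lambda^2+t)$ of one of these four numbers. In particular $|z|\le1-c\lambda$ if $c_0$ is small. Scaling the remainder from $0$ to $1$ and using the argument principle gives an eigenvalue within $C(\lambda^2+t)$ of $z_1$.

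Now fix $c_0$ and let $\lambda>c_0$. Then $\|g\|_*\lesssim\|g\|$ for all $g$. Since $t$ is small, Lemma \ref{lem:static} bounds the spectral radius of $S(\theta)$ by $1-c$.
\end{proof}

Let $u_k$ be the vector of degrees of freedom of $\bE$ in the cell $[0,1]^2\times[k,k+1]$. Then $u_k=QY^kg$, where $Q:g\mapsto u_0$ is bounded by \eqref{eq:Y}.

\begin{lemma}\label{lem:decay}
We have $|u_k|\lesssim\lambda^{-C}e^{-c\lambda k}\|g\|$. For every integer $J\ge1$ there is a space $\mathcal P_J$ of sequences on $\{0,\dots,n\}$, independent of $\theta$ and of dimension $O(J\log n)$, such that each component of $(u_k)_{k\le n}$ is within $C\lambda^{-C}e^{-cJ}\|g\|$ of $\mathcal P_J$ in the maximum norm.
\end{lemma}

\begin{proof}
Let $Yg=\zeta g$ with $\|g\|=1$. The norm of $Y^kg$ is controlled by that of $(\bE,\bB)$ on the layer $k<x_3<k+1$. So Theorem \ref{thm:stab} gives $\sum_k|\zeta|^{2k}\lesssim1+|\hat g|^2/\lambda$. Also $|1-\zeta||\hat g|\lesssim\lambda$ by \eqref{eq:Y}. Therefore
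\begin{equation}\label{eq:stolz}
1-|\zeta|\gtrsim\lambda,\qquad|1-\zeta|\lesssim1-|\zeta| .
\end{equation}
Surround the eigenvalues of $Y$ by discs of radius $c\lambda$, with $c$ small. On the boundary of their union \eqref{eq:stolz} still holds. There $\|(\zeta-Y)^{-1}\|\lesssim\lambda^{-C}$, because $Y$ is a bounded matrix of fixed size. By Cauchy's formula it suffices to prove both claims for the scalar sequences $(\zeta^k)$ with $\zeta$ as in \eqref{eq:stolz}. The first claim is then clear.

Let $\mathcal P_J$ consist of the sequences that are polynomials of degree at most $J$ on $\{0\}$ and on each block $[2^i,2^{i+1})$. If $|\zeta|<1/2$, the blocks with $2^i\le J$ are reproduced exactly, and $|\zeta^k|\le2^{-J}$ on the others. If $|\zeta|\ge1/2$, then $\zeta=e^{-\varsigma}$ with $|\varsigma|\lesssim\re\varsigma$. So $|e^{-\varsigma x}|\le1$ in a fixed sector about the positive axis. Chebyshev approximation on each block then has error $O(e^{-cJ})$.
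\end{proof}

The eigenvalues near $w_1$ and $w_2$ may coalesce, so they need not be Lipschitz in $\theta$. The next lemma replaces Lipschitz continuity. Put
\[
\lambda_*=\big(|e^{\ii\theta_1}-1|^2+|e^{\ii\theta_2}-1|^2\big)^{1/2}=\lambda(1+O(\lambda^2)),\qquad w_*=\delta\lambda_*-2\ii t/\lambda_* .
\]
Let $w(\theta)$ be the eigenvalue of $I-S(\theta)$ nearest to $w_*$, with ties broken lexicographically.

\begin{lemma}\label{lem:bv}
In the region $\lambda,\tau\le c_0$ we have $w(\theta)=\delta\lambda-2\ii\tau+O((\lambda+\tau)^2)$. Moreover, $\log|w(\theta)/w_*|$ has total variation $O(1)$ on every segment in this region on which $\theta_2$ is constant and $\theta_1>0$.
\end{lemma}

\begin{proof}
The expansion follows from \eqref{eq:wi} and Theorem \ref{thm:symbol}. It gives $1/2\le|w(\theta)/w_*|\le2$ for small $c_0$.

The half-space solutions are characterized by the existence of matrices $Q,Y$ of fixed size, with $Y$ of spectral radius less than one, such that $u_k=QY^kg$ solves the finite element equations for all $g$. By translation invariance it is enough to impose the equations on the first layers. These are finitely many polynomial conditions on $Q$, $Y$, $\cos\theta_i$, $\sin\theta_i$, $t$ and $\eta$. By the Tarski--Seidenberg theorem, $S(\theta)$ and $|w(\theta)/w_*|$ are semialgebraic functions of the last four groups of variables. In a semialgebraic family of functions of one variable, the number of intervals and points needed to partition the domain into monotone pieces is uniformly bounded \cite[Chapter 3]{vdD}. Apply this in the variable $\cos\theta_1$.
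\end{proof}

\section{Reduction of the one-level operator to the faces}\label{sec:red}

Let $T=I-B_1^{-1}A$ and $\Gamma_l=\partial\Omega_l\setminus\partial\Omega$. As in \cite{HL,LH},
\[
T\bv=\sum_lD_lE_l\bv_l,\qquad a_l(\bv_l,\bw)=a_l(R_l\bv,\bw)-a(\bv,E_l\bw)\quad\forall\bw\in V_h(\Omega_l).
\]
The load on the right involves only the degrees of freedom of $\bw$ on $\overline\Gamma_l$. Away from $\partial\Omega$, and in the normalization of Section \ref{sec:half}, it is
\begin{equation}\label{eq:load}
\langle\bv_T,\bw_T\rangle_{\Gamma_l}+\frac1{\ii t}(\curl\bv,\curl E_l\bw)_{\Omega\setminus\Omega_l}+\ii t\eta(\bv,E_l\bw)_{\Omega\setminus\Omega_l}.
\end{equation}
This is the quantity $f+j$ of \eqref{eq:j}, computed from outside $\Omega_l$.

Let $F$ be the common face of the $l$-th and $l'$-th cubes of the uniform partition. Let $F'\subset F$ be the concentric square whose side is $n'=n-2\nu-4$ cells. Let $F_l\subset\Gamma_l$ and $F_{l'}\subset\Gamma_{l'}$ be its two normal translates. Define $\cX_F$ as the space of pairs of $n'$-periodic tangential finite element functions on $F'$, with the $L^2$ norm. It has the orthogonal decomposition
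\[
\cX_F=\bigoplus_{\theta\in\Theta}X_\theta^2,\qquad\Theta=\frac{2\pi}{n'}\mathbb Z^2\cap(-\pi,\pi]^2 .
\]
An element of $\cX_F$ is determined by its moments against the periodic basis functions. We index these by the degrees of freedom in the half-open squares $F_l,F_{l'}$. In this way we regard the element as a pair of load vectors for $\Omega_l$ and $\Omega_{l'}$.

Put $\cX=\bigoplus_F\cX_F$. Let $G:V_h\to\cX$ collect the entries of the loads \eqref{eq:load} that belong to these squares. Put $\lambda_0=t/c_0+n^{-1/2}$. Let $S_\sharp$ act on $\cX$ as $S(\theta)$ on each block with $|\theta|\ge\lambda_0$, and as $0$ on the other blocks. Here $S(\theta)$ is formed with the normal of $F$ as third axis.

\begin{theorem}\label{thm:red}
For every fixed $a_0>0$ there are operators $U,G^+:\cX\to V_h$ such that $G$, $G^+$ and $U$ are polynomially bounded and
\[
GG^+=I,\qquad\rank(T-UG)\lesssim s_0n_\Gamma,\qquad\|GU-S_\sharp\|\le\kappa^{-a_0}.
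\]
\end{theorem}

\begin{proof}
Let $U_0g=\sum_lD_lE_l\bv_l$, where $\bv_l$ solves the local problem with the load given by $g$. The operators $G$ and $U_0$ are polynomially bounded. Each $\overline\Gamma_l$ has only $O(n)$ degrees of freedom outside the squares, so $\rank(T-U_0G)\lesssim Nn$.

Let $\bv$ be a combination of the basis functions that belong to one square. Then $G\bv$ vanishes on all other squares. For $\bw=R_l\bv$, the real part of \eqref{eq:load} is at least $\|\bv_T\|^2-t\|\bv\|^2\gtrsim\|\bv_T\|^2$. This gives a polynomially bounded right inverse $G^+$.

We now compare $GU_0$ with $S_\sharp$. Let $g$ be data on a single square $F_l$, containing only frequencies $|\theta|\ge\lambda_0$. This imposes $O(t^2n^2+n)$ linear conditions. Let $\bE$ be the $n'$-periodic half-space solution with data $g$, on the side of $\Omega_l$. There are $O(n)$ columns of cells, normal to $F$, within two cells of $\partial F_l$. For each such column and each degree of freedom in a cell, we require the sequence of values of $\bE$ at the depths $0,\dots,n$ to be orthogonal to $\mathcal P_J$. This imposes $O(nJ\log n)$ further conditions. By Lemma \ref{lem:decay}, $\bE$ is then bounded by
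\begin{equation}\label{eq:negl}
\kappa^C\big(e^{-cJ}+e^{-c\sqrt n}\big)\|g\|
\end{equation}
in these columns, and at all depths greater than $n/3$. We call quantities of size \eqref{eq:negl} negligible.

Consider the box in $\Omega_l$ with base $F_l$ and depth $\lfloor n/2\rfloor$. Let $\bE^0\in V_h(\Omega_l)$ have the degrees of freedom of $\bE$ in the interior of the box and of its base, and zero elsewhere. In the box, $\bE^0-\bE$ is negligible. The entries of $g$ next to $\partial F_l$ are negligible too, since they are computed from $\bE$ in the columns above. So $\bE^0$ solves the local problem with load $g$ up to a negligible residual. Hence $U_0g-D_lE_l\bE^0$ is negligible.

The function $D_lE_l\bE^0$ is supported in the box. The only square whose load \eqref{eq:load} involves cells of the box is $F_{l'}$. The cells involved lie at depths between $\delta$ and $\delta+1$ and belong to $\Omega_l$ alone, so $D_lE_l\bE^0=\bE^0$ there. The load on $F_{l'}$ is therefore $f_\delta+j_\delta$ up to a negligible error. In other words, $(GU_0-S_\sharp)g$ is negligible.

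Take $J=\lceil C\log\kappa\rceil$ with $C$ large, and impose the conditions on all squares. They define a subspace of $\cX$ of codimension $O(s_0n_\Gamma)$. Its orthogonal projector $\Pi_0$ satisfies $\|(GU_0-S_\sharp)\Pi_0\|\le\kappa^{-a_0}$. The operator $U=U_0-G^+(GU_0-S_\sharp)(I-\Pi_0)$ has the required properties.
\end{proof}

Put $D=\dim\cX$, $W_\sharp=I-S_\sharp$ and $W=I-GU$. Around the eigenvalues of $W_\sharp$ draw closed discs of a common radius between $t/(4nD)$ and $t/(2nD)$, no two of them tangent. We call the components $\cC$ of their union \emph{clusters}. Each has diameter at most $t/n$. The \emph{multiplicity} of a cluster is the number of eigenvalues of $W_\sharp$ in it, counted algebraically.

The blocks of $W_\sharp$ are bounded and of fixed size, so its resolvent is polynomially bounded outside the interiors of the clusters. We fix $a_0$ so large that, by a Neumann series, the same holds for every operator on the segment from $W_\sharp$ to $W$. The Riesz projections $\Pi_\cC$ of $W$ then sum to $I$, and their ranks are the multiplicities. By Cauchy's formula,
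\begin{equation}\label{eq:calculus}
\|\varphi(W)\Pi_\cC\|\le\kappa^C\max_\cC|\varphi|\qquad\text{for $\varphi$ analytic near }\cC .
\end{equation}

\section{The main lower bound}\label{sec:lower}

For a cut-off frequency $\Lambda$ we use the notation
\begin{equation}\label{eq:omega}
\begin{gathered}
d=\max\{\Lambda,\sqrt t\},\qquad b=\max\{\Lambda,t/\Lambda\},\\
\omega(\Lambda)=d^{2/3}b^{-1/6}=\max\{(t\Lambda)^{1/6},\Lambda^{1/2}\}.
\end{gathered}
\end{equation}
Then $d\le b$. The number $\fm=\fm(s)$ in \eqref{eq:m} is characterized by
\begin{equation}\label{eq:balance}
\fm\;\omega\big((\fm s\log\kappa)^{1/2}\big)=\max\big\{(\fm^{13}t^2s\log\kappa)^{1/12},(\fm^5s\log\kappa)^{1/4}\big\}=1 .
\end{equation}

\subsection{Some auxiliary results}
The first lemma removes the coarse correction. It needs no bound on the norm of that correction.

\begin{lemma}\label{lem:rank}
Suppose that $\rank(P-(I-UG))\le R$, $M\ge1$ and $\xi>\kappa^C\psi_M(P)$, with $C$ sufficiently large. Then there is a polynomial $q$ with $\deg q\le M+1$ and $q(0)=1$ such that the clusters disjoint from $\{|q|\le\xi\}$ have total multiplicity at most $MR$.
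\end{lemma}

\begin{proof}
Put $L=P-(I-UG)$ and $\mathcal W=\{g\in\cX:LUW^kg=0\text{ for }0\le k<M\}$. This space has codimension at most $MR$. Since $(I-UG)U=UW$, we have $P^kUg=UW^kg$ for $g\in\mathcal W$ and $k\le M$.

Call a cluster $\cC$ exceptional if $\|\Pi_\cC|_{\mathcal W}\|<1/D$. A unit vector of $\mathcal W$ in the sum of the ranges of the exceptional projections would satisfy $1\le\sum\|\Pi_\cC g\|<1$. So the exceptional clusters have total multiplicity at most $MR$. We may assume that there are other clusters.

For each of the others there is a unit vector $y_\cC\in\mathcal W$ with $\|\Pi_\cC g\|\ge|\langle g,y_\cC\rangle|/D$ on $\mathcal W$. For $g$ uniformly distributed on the unit sphere of $\mathcal W$, the event $|\langle g,y_\cC\rangle|^2\le x$ has probability at most $Dx$. Hence one unit vector $g\in\mathcal W$ satisfies $\|\Pi_\cC g\|\ge1/(2D^2)$ for all non-exceptional $\cC$.

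Let $q_0$ be the $M$-th GMRES polynomial for the vector $Ug$, and put $q(w)=(1-w)q_0(w)$. Then
\[
\|q(W)g\|=\|Gq_0(P)Ug\|\le\kappa^C\psi_M(P).
\]
If $q$ has no zero in a non-exceptional cluster $\cC$, then \eqref{eq:calculus} with $\varphi=1/q$ gives $\|\Pi_\cC g\|\min_\cC|q|\le\kappa^C\|q(W)g\|$. So $\min_\cC|q|\le\xi$ for every non-exceptional cluster.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $1\le M\le n$, $s\ge s_0$ and $\Lambda=(1+c_0^{-1})(Ms)^{1/2}$. Let $\deg q\le M+1$, $q(0)=1$ and $\xi>0$. Suppose that the clusters disjoint from $\cZ=\{|q|\le\xi\}$ have total multiplicity $O(Msn_\Gamma)$. If $\Lambda$ is below a sufficiently small constant, then
\[
\log(1/\xi)\lesssim M\omega(\Lambda).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a row of frequencies.} Note that $\Lambda\ge\lambda_0$. Also $\Lambda n\ge M$, because $sn^2\ge n\ge M$. At least $N/2$ faces have normal $\be_3$, and they share the same blocks $S(\theta)$. Call $\theta\in\Theta$ with $\lambda_0\le|\theta|\le c_0$ bad if the cluster containing $w(\theta)$ misses $\cZ$. There are $O(\Lambda^2n^2)$ bad frequencies. So some row of $\Theta$ with constant $\theta_2\in[0,\Lambda]$ contains only $O(\Lambda n)$ of them.

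Let $\theta^1,\theta^2,\dots$ be the consecutive points of this row with $\Lambda\le\theta_1\le c_0/2$. Choose $y_i$ in the cluster of $w(\theta^i)$, with $y_i\in\cZ$ unless $\theta^i$ is bad. The increments of $\log|w_*|$ along the row are $O(1/(\Lambda n))$. Also $\log|y_i/w(\theta^i)|=O(1/n)$, since $|w(\theta^i)|\gtrsim\sqrt t$. By Lemma \ref{lem:bv},
\begin{equation}\label{eq:steps}
\sum_{i\in\mathcal J}\big|\log|y_{i+1}|-\log|y_i|\big|\lesssim1\qquad\text{whenever }\#\mathcal J\lesssim\Lambda n .
\end{equation}

\emph{Step 2: most circles meet $\cZ$.} Put
\[
\mathcal H=\{x+\ii y:\ c\sqrt t\le x\le1,\ |y|\le C(x^2+t/x)\}.
\]
On $\mathcal H$ we have $|\arg w|\lesssim|w|+t/|w|^2$. By Lemma \ref{lem:bv}, for suitable $c$ and $C$, the points $y_i$ with $|\theta^i|\ge\sqrt t$ lie in $\mathcal H$. Their moduli start at order $d$ and end at order $1$. The points with $|\theta^i|<\sqrt t$ lie in $-\ii\mathcal H$. Their moduli start at order $b$ and end at order $d$; if there are no such points, then $b\sim d$.

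Each side of $\mathcal H$ is a segment or a graph on which $|q|^2$ is a Laurent polynomial of degree $O(M)$ in the parameter. So $\cZ\cap\partial\mathcal H$ has $O(M)$ components. A component of $\cZ\cap\mathcal H$ that misses $\partial\mathcal H$ contains a zero of $q$. Hence $\mathcal R=\{|w|:w\in\cZ\cap\mathcal H\}$ is a union of $O(M)$ closed intervals.

The intervals between consecutive moduli $|y_i|,|y_{i+1}|$ cover the range from the first modulus to the last. There are $O(\Lambda n)$ such intervals with a bad endpoint. If a gap of $\mathcal R$ meets one of the other intervals, then it is contained in that interval, because both endpoints lie in $\mathcal R$. So the radii missing from $\mathcal R$ in this range are covered by $O(\Lambda n+M)=O(\Lambda n)$ of the intervals, and \eqref{eq:steps} applies. The same argument works for $-\ii\mathcal H$.

We conclude that, outside a set of radii $\rho$ with $\int d\rho/\rho\lesssim1$, the circle $|w|=\rho$ meets $\cZ\cap\mathcal H$ for $d\le\rho\le1$, and also meets $\cZ\cap(-\ii\mathcal H)$ for $d\le\rho\le b$.

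\emph{Step 3: the value at the origin.} Let $u=\log^+(|q|/\xi)$, and let $\zeta_k$ be the zeros of $q$. For $|w|=e$ and $\rho\in\mathcal R\cap[0,1]$,
\[
u(w)\le\sum_k\log\frac{e+|\zeta_k|}{|\rho-|\zeta_k||}.
\]
Each term is nonnegative and has bounded integral over $0<\rho<1$. Since $d$ is small, Step 2 shows that $\mathcal R\cap[0,1]$ has length $\gtrsim1$. Averaging over this set gives $\max_{|w|=e}u\lesssim M$.

Apply Lemma \ref{lem:carleman} on the circles found in Step 2. We may take $\alpha=1/2$ for $b<\rho\le1$, and $\alpha=\max\{1/2,\ 2/3-C(\rho+t/\rho^2)\}$ for $d\le\rho\le b$. Since $d\ge\sqrt t$, the error term has bounded integral against $d\rho/\rho$. Therefore
\[
\log(1/\xi)\le u(0)\lesssim M(d/b)^{2/3}b^{1/2}=M\omega(\Lambda).\qedhere
\]
\end{proof}

\subsection{Lower bound for the number of iterations}

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{ass:mesh} and \ref{ass:par} hold, fix $a>0$, and let $\kappa$ be sufficiently large. Let $s_0\le s\le1/\log\kappa$, and let $B^{-1}$ be any two-level preconditioner of rank $r\le sn_\Gamma$. If $\kappa^{-a}\le\varepsilon\le1/2$ and $\psi_m(B^{-1}A)\le\varepsilon$, then
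\[
m\gtrsim\fm(s)\log(1/\varepsilon).
\]
\end{theorem}

\begin{proof}
Let $P=B^{-1}A$. By Theorem \ref{thm:red}, $\rank(P-(I-UG))\lesssim sn_\Gamma$. By \eqref{eq:restart} there is an integer $k\sim\log\kappa/\log(1/\varepsilon)$ such that Lemma \ref{lem:rank} applies with $M=km$ and $\xi=1/\kappa$. It suffices to show that $M\gtrsim\fm\log\kappa$.

Suppose that $M\le c'\fm\log\kappa$ with $c'\le1$. Since $\fm\le t^{-4/13}$ and $n\gtrsim1/t$, we have $M\le n$. Moreover $Ms\le c'(s\log\kappa)^{4/5}\le c'$. For small $c'$, Lemma \ref{lem:poly} and \eqref{eq:balance} give
\[
\log\kappa\lesssim M\omega\big((\fm s\log\kappa)^{1/2}\big)\le c'\log\kappa .
\]
This is impossible if $c'$ is small enough.
\end{proof}

\section{A correction that attains the lower bound}\label{sec:upper}

The construction makes the error propagation nilpotent on the low frequencies. It is the pole placement device of control theory; see \cite{Tho} for the underlying algebra.

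\begin{lemma}\label{lem:nilpotent}
Let a matrix of size $k$ have eigenvalues of geometric multiplicity at most $k_0$. For every integer $M\ge1$, a perturbation of rank at most $k_0+k/M$ turns it into a matrix whose $M$-th power is zero.
\end{lemma}

\begin{proof}
The rational canonical form has at most $k_0$ companion blocks. In each block, replace the last column and every $M$-th subdiagonal entry by zero.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:mesh} and \ref{ass:par} hold, fix $a>0$, and let $\kappa$ be sufficiently large. There is a constant $C_1$ with the following property. If $C_1s_0\le s\le\log^{-6}\kappa$, then some invertible two-level preconditioner of rank $r\le sn_\Gamma$ satisfies
\[
\psi_m(B^{-1}A)\le\kappa^{-a}\qquad\text{for some }m\lesssim\fm(s)\log\kappa .
\]
\end{theorem}

\begin{proof}
We construct a correction of rank $O(sn_\Gamma)$ for $s_0\le s\le\log^{-6}\kappa$. The theorem follows on replacing $s$ by $s/C_1$. Put $M=\lceil\fm\log\kappa\rceil$ and $\Lambda=(Ms)^{1/2}$. Then $\omega(\Lambda)\sim1/\fm$ by \eqref{eq:balance}, and
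\[
M\Lambda\lesssim(s\log\kappa)^{1/5}\log\kappa\le1,\qquad t/\Lambda\le M^{-1/2}.
\]
In particular $b\to0$ as $\kappa\to\infty$.

Call a cluster \emph{low} if all eigenvalues of $W_\sharp$ in it have $|w|<c$ and come from blocks with $|\theta|<\Lambda$. Here $c<1$ is the constant of Theorem \ref{thm:symbol}. Call the other clusters \emph{high}. The low clusters have total multiplicity $O(\Lambda^2n_\Gamma)=O(Msn_\Gamma)$.

We next bound the multiplicity of a single low cluster. Suppose that two of its eigenvalues come from frequencies of moduli $\lambda'\le\lambda$, and satisfy \eqref{eq:eig} with the same $i$. The bi-Lipschitz property of $w_i$ gives
\[
(\lambda-\lambda')\Big(1+\frac t{\lambda\lambda'}\Big)\lesssim\lambda^2+t,\qquad\text{so}\qquad\lambda-\lambda'\lesssim\lambda^2\le\Lambda^2 .
\]
Thus the frequencies that contribute to the cluster lie in two annuli of radius at most $\Lambda$ and width $O(\Lambda^2)$. Its multiplicity is
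\[
\lesssim N\Lambda n(\Lambda^2n+1)\le(M\Lambda s+1/n)\,n_\Gamma\lesssim sn_\Gamma .
\]

Let $\Pi_{\rm lo}$ and $\Pi_{\rm hi}$ be the sums of the Riesz projections over the low and the high clusters. Apply Lemma \ref{lem:nilpotent} to $GU=I-W$ on the range of $\Pi_{\rm lo}$, and leave $GU$ unchanged on the range of $\Pi_{\rm hi}$. The resulting operator $S'$ satisfies
\[
\rank(S'-GU)\lesssim sn_\Gamma,\qquad(S')^M=(I-W)^M\Pi_{\rm hi}.
\]
Define $U'=U+G^+(S'-GU)$, $P=I-U'G$ and $B^{-1}=PA^{-1}$. Then $GU'=S'$. The correction $B^{-1}-B_1^{-1}=(T-U'G)A^{-1}$ has rank $O(sn_\Gamma)$.

By Theorem \ref{thm:symbol}, \eqref{eq:wi} and the bound $t/n$ on the diameters, all high clusters lie in a set
\begin{equation}\label{eq:K}
K=\big\{w:\ |w-1|\le1,\ \ |w|\ge c_1d,\ \ -C_0(b+|w|^2)\le\im w\le C_0|w|^2\big\},
\end{equation}
with fixed $0<c_1\le1\le C_0$. Indeed, a small eigenvalue from a block with $\lambda\ge\Lambda$ has $|w|\sim\lambda+\tau\ge d$ and $\im w=-2\tau+O(|w|^2)$, where $\tau\le b$.

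For any fixed $a'$, Lemma \ref{lem:faber} gives a polynomial $q_1$ of degree $O(\fm\log\kappa)$ with $q_1(0)=1$ and $|q_1|\le\kappa^{-a'}$ on $K$. Put $q(w)=(1-w)^{M+1}q_1(w)$. Since $I-P=U'G$ and $GP=(I-S')G$,
\[
q(P)=U'(S')^Mq_1(I-S')G=U(I-W)^Mq_1(W)\Pi_{\rm hi}G .
\]
The last equality uses $U'=U$ on the range of $\Pi_{\rm hi}$. By \eqref{eq:calculus}, $\|q(P)\|_\bullet\le\kappa^{C-a'}$. Take $a'=C+a$. Then $\|q(P)\|_\bullet\le\kappa^{-a}<1$, which also shows that $P$ is invertible.
\end{proof}

\begin{remark}
Suppose that $\beta+\gamma<1$, so that $s_0\sim t^2$. Let $r$ be a sufficiently large fixed multiple of $\kappa^2/H$, which is the order of the number of propagating modes on the faces. By Theorems \ref{thm:lower} and \ref{thm:upper}, the best iteration count for the tolerance $\kappa^{-1}$ has order $(\kappa h)^{-4/13}(\log\kappa)^{12/13}$. This is so even for $\epsilon=\kappa^2$.
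\end{remark}

\begin{remark}
The condition $\epsilon\ge1$ was used only to bound $A^{-1}$ and $A_l^{-1}$. Theorems \ref{thm:lower} and \ref{thm:upper} therefore also hold for $0\le\epsilon<1$, provided that these inverses exist and are polynomially bounded.
\end{remark}

\section{The spectral and the economical preconditioner}\label{sec:cor}

We call a family of preconditioners \emph{robust} if $\psi_m(B^{-1}A)\le1/2$ for some $m$ independent of $\kappa$. The conclusion of \cite[Corollary 5.8]{LH} implies robustness.

\begin{corollary}\label{cor:robust}
Under Assumptions \ref{ass:mesh} and \ref{ass:par}, a robust family of two-level preconditioners of rank $r$ has $r\gtrsim n_\Gamma/\log\kappa$. In particular, for any choice of the tolerance $\rho$ that makes \eqref{eq:hybrid} robust, the spectral coarse space $V_{h,0}^\rho$ of \cite{LH} satisfies
\[
\frac{\kappa^{2+\beta+2\gamma}}{\log\kappa}\lesssim\dim V_{h,0}^\rho\lesssim\kappa^{2+\beta+2\gamma}.
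\]
\end{corollary}

\begin{proof}
Put $s=\max\{s_0,r/n_\Gamma\}$. If $s\le1/\log\kappa$, Theorem \ref{thm:lower} gives $\fm(s)\lesssim1$. The first entry of the minimum in \eqref{eq:m} is then at least $t^{-2/13}$, which tends to infinity. So $s\log\kappa\gtrsim1$ in all cases. Since $s_0\log\kappa\to0$, the lower bound on $r$ follows. The spectral space is contained in the weighted Maxwell-harmonic space of \cite{LH}. That space has dimension $O(n_\Gamma)$, and $n_\Gamma\sim\kappa^{2+\beta+2\gamma}$.
\end{proof}

The weighted Maxwell-harmonic space contains the range of $T$. If all of it is used as the coarse space, then \eqref{eq:hybrid} equals $A^{-1}$. A robust coarse space can thus be smaller than that of a direct solver by at most a factor of order $\log\kappa$.

The economical coarse space of \cite[Section 6]{LH} uses tangential vector spherical harmonics of degree at most $\mu$. Its dimension is at most $2N\mu(\mu+2)$.

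\begin{corollary}\label{cor:eco}
Under Assumptions \ref{ass:mesh} and \ref{ass:par}, robustness of the economical preconditioner requires $\mu\gtrsim(H/h)(\log\kappa)^{-1/2}$. If $\mu\sim\kappa^{1-\beta/2}$, as in \cite[Section 7]{LH}, and $\beta<2\gamma$, then the worst-case number of iterations needed to halve the residual grows at least like a positive power of $\kappa$.
\end{corollary}

\begin{proof}
Here $r/n_\Gamma\lesssim(\mu/n)^2$, so the first claim follows from Corollary \ref{cor:robust}. For the stated $\mu$ we have $(\mu/n)^2\sim\kappa^{\beta-2\gamma}$. Apply Theorem \ref{thm:lower} with $s=s_0+C\kappa^{\beta-2\gamma}$.
\end{proof}

For example, take the mesh size $h\sim\kappa^{-3/2}$ used in \cite{LH} for linear elements, and $H\sim\kappa^{-1/2}$. Then at least $c\,\kappa^{1/10}(\log\kappa)^{-1/5}$ iterations are needed. This does not conflict with the nearly constant counts in \cite[Table 3]{LH}. Those computations use $\gamma=1/4$ and $\beta\ge1/2$, so that $\mu\gtrsim H/h$. The number of coarse basis functions there already scales at least like the number of interface unknowns.

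\appendix

\section{A compactness lemma for the half-space problems}

\begin{lemma}\label{lem:static}
Consider a sequence of parameters with $t\to0$ and $\tau\le c_0$. Suppose that $g\in X^2$ and $z\in\mathbb C$ satisfy $\|g\|=1$, $\|g\|_*\lesssim1$ and $\|S(\theta)g-zg\|\to0$. Then $\limsup|z|<1$.
\end{lemma}

\begin{proof}
Otherwise we may assume that $\theta$ and $z$ converge, with $|z|\ge1$ in the limit. The limit $\theta=0$ is allowed. By Theorem \ref{thm:stab}, the two half-space solutions are bounded in $L^2$. A subsequence converges on every layer to square integrable quasi-periodic finite element fields $(\bE^-,\bB^-)$ on $\{x_3<\delta\}$ and $(\bE^+,\bB^+)$ on $\{x_3>0\}$. They do not all vanish, since $\|g\|=1$. They satisfy the static equations
\begin{equation}\label{eq:static}
\curl\bE=0,\qquad\dv\bB=0,\qquad(\bE,\nabla\varphi)=0,\qquad(\bB,\curl\bv)=0
\end{equation}
for finite element functions $\varphi,\bv$ with zero trace and bounded support in $x_3$. Define $f^\pm,j^\pm$ as in \eqref{eq:j}, with $t=0$ and test functions of bounded support. Then
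\begin{equation}\label{eq:trans}
z(f^--j^-)=f^++j^+\ \text{ on }x_3=\delta,\qquad z(f^+-j^+)=f^-+j^-\ \text{ on }x_3=0 .
\end{equation}

We first record a density property. Let $\bu$ be a square integrable curl-free N\'ed\'elec field (or divergence-free Raviart--Thomas field) on a half-space or on the whole space. Then $\bu$ is a limit of gradients (or curls) of finite element functions of bounded support. If a curl-free $\bu$ vanishes on a half-space, the potentials may be taken to vanish there.

To prove this, note that the quasi-periodic finite element de Rham sequence on a slab is exact for $\theta\neq0$. For $\theta=0$ the only obstruction is the mean tangential trace (or the flux) on a plane $x_3=k$. It does not depend on $k$, so it vanishes by square integrability. Thus $\bu$ has a potential on every slab. On a single layer, the potential can be chosen with norm bounded by a constant times that of $\bu$. Setting its degrees of freedom on the outer plane of a distant layer to zero truncates $\bu$, with arbitrarily small error, and keeps the field curl-free (or divergence-free).

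Now take a potential of the truncated field on a slab that contains its support. On an end plane beyond which the field vanishes, the trace of the potential is a constant (or a constant tangential vector plus a tangential gradient). The constant is zero unless $\theta=0$. The gradient can be continued as a gradient of bounded support. The constant can be brought to zero linearly over $R$ layers, which changes the field by $O(R^{-1/2})$. A scalar potential may be normalized to vanish at a prescribed end. This proves the density property.

In particular the traces $f^\pm$ are tangential gradients. The $j^\pm$ are orthogonal to tangential gradients by their definition. So \eqref{eq:trans} splits into
\[
zf^-=f^+,\ \ zj^-+j^+=0\ \text{ on }x_3=\delta,\qquad zf^+=f^-,\ \ zj^++j^-=0\ \text{ on }x_3=0 .
\]
Let $\bu$ stand for either $\bE$ or $\bB$, and put
\[
\bu_1=\begin{cases}z\bu^-,&x_3<\delta,\\ \bu^+,&x_3>\delta,\end{cases}\qquad
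\bu_2=\begin{cases}\bu^-,&x_3<0,\\ z\bu^+,&x_3>0.\end{cases}
\]
In the electric case both fields are curl-free on the whole space. In the magnetic case both are orthogonal to all curls of finite element functions of bounded support. The difference $\bu_2-z\bu_1$ vanishes for $x_3>\delta$. By the density property and \eqref{eq:static}, it is orthogonal to $\bu^-$ in both cases, and hence to $\bu_1$. Thus
\[
\|\bu_2\|^2=|z|^2\|\bu_1\|^2+\|\bu_2-z\bu_1\|^2 .
\]
By symmetry $\|\bu_1\|\ge|z|\|\bu_2\|$. Since $|z|\ge1$, it follows that $\bu_2=z\bu_1$. So $\bu_1$ satisfies its two equations in \eqref{eq:static} across both planes. By the density property it is orthogonal to itself. Hence all the limit fields vanish, which is a contradiction.
\end{proof}

\section{Two estimates from potential theory}

The first estimate is the classical inequality of Carleman and Tsuji \cite[Chapter III]{Tsu}. We recall the proof for the form that we use.

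\begin{lemma}\label{lem:carleman}
Let $q$ be a polynomial, $\xi>0$ and $u=\log^+(|q|/\xi)$. Let $\alpha:(0,1]\to\{0\}\cup[1/2,1]$ be measurable and vanish near $0$. Suppose that whenever $\alpha(\rho)>0$, the function $u$ has a zero on $|w|=\rho$, and every arc of this circle on which $u>0$ has angle at most $\pi/\alpha(\rho)$. Then
\[
u(0)\le\exp\Big(1-\int_0^1\alpha(\rho)\frac{d\rho}\rho\Big)\max_{|w|=e}u .
\]
\end{lemma}

\begin{proof}
We may assume that $u(0)>0$ and that the integral exceeds $1$. The function $\mathcal E(x)=\int_0^{2\pi}u(e^{x+\ii\phi})^2d\phi$ is convex, increasing and at least $2\pi u(0)^2$. We have $\Delta u^2=2|\nabla u|^2$. The Cauchy--Schwarz and Wirtinger inequalities give
\[
\mathcal E''\ge\frac{(\mathcal E')^2}{2\mathcal E}+2\alpha^2\mathcal E\ge\max\{2\alpha\mathcal E',\alpha\mathcal E\},\qquad\alpha=\alpha(e^x).
\]
Choose $x_0<0$ with $\int_{-\infty}^{x_0}\alpha\,dx=1$. Then $\mathcal E'(x_0)\ge2\pi u(0)^2$, and
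\[
\mathcal E'(x_0)\exp\Big(2\int_{x_0}^0\alpha\,dx\Big)\le\mathcal E'(0)\le\mathcal E(1)\le2\pi\max_{|w|=e}u^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:faber}
Let $K$ be the set \eqref{eq:K}, with $\kappa^{-1}\le d\le b$ and $b$ sufficiently small. For every fixed $a'>0$ there is a polynomial $q_1$ of degree $O(d^{-2/3}b^{1/6}\log\kappa)$ with $q_1(0)=1$ and $|q_1|\le\kappa^{-a'}$ on $K$.
\end{lemma}

\begin{proof}
Each circle $|w|=\rho$ with $c_1d\le\rho\le2$ meets $K$ in an arc through the point $\rho$, lying in the right half-plane. So $K$ is a continuum with connected complement. Let $\fg$ be its Green function with pole at infinity. We first show that
\begin{equation}\label{eq:green}
\fg(0)\gtrsim d^{2/3}b^{-1/6}.
\end{equation}
Write $w=\rho e^{\ii\phi}$ with $0\le\phi\le2\pi$.

Fix a small $\rho_1>0$. On the disc $|w|\le\rho_1$, slit along the positive axis, consider the harmonic function
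\[
h_1=\rho^{1/2}\sin(\phi/2)-\re w-C_2\sqrt b .
\]
For large $C_2$ it is nonpositive on the slit and on $K$. This is clear for $\rho\le4C_0b$. At the other points of $K$ in the disc we have $\re w\ge\rho/2$ and
\[
\rho^{1/2}\sin(\phi/2)\le\rho^{-1/2}|\im w|\le C\sqrt b+C_0\rho^{3/2}.
\]
On $|w|=\rho_1$, the function $h_1$ is positive only at angular distance $\gtrsim\rho_1^{1/2}$ from the positive axis. These points lie on a fixed compact arc outside the fixed set
\[
\{w:\ |w-1|\le1,\ |\im w|\le2C_0\max(|w|,\rho_1)^2\},
\]
which contains $K$ when $b\le\rho_1^2$. So $\fg\gtrsim1$ on that arc. The maximum principle gives $\fg\gtrsim h_1$ in the disc. Hence $\fg(-C_3b)\gtrsim\sqrt b$ for $C_3=(C_2+1)^2$.

The closed sector $\rho\le C_3b$, $0\le\phi\le3\pi/2$ meets $K$ only where $\phi\lesssim\rho$. In it consider the harmonic function
\[
h_2=(\rho/b)^{2/3}\sin(2\phi/3)-(\re w-\im w)/b .
\]
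It is nonpositive on both radii, and also on $K$ if $b$ is small. On the circular arc it is bounded, and it is negative in fixed angular neighbourhoods of the endpoints. On the rest of the arc, Harnack's inequality gives $\fg\gtrsim\sqrt b$. So $\fg\gtrsim\sqrt b\,h_2$ in the sector. Evaluate this at $\rho=c_1d/2$, $\phi=3\pi/4$, and apply Harnack's inequality in the disc $|w|<c_1d$. This proves \eqref{eq:green}.

Let $\Phi$ be the conformal map from the exterior of $K$ to that of the unit disc, with $\Phi(\infty)=\infty$. Then $|\Phi|=e^{\fg}$. Let $\Phi_k$ be the $k$-th Faber polynomial, that is, the polynomial part of $\Phi^k$ at infinity. K\"ovari and Pommerenke \cite{KP} proved that $\max_K|\Phi_k|\le C\sqrt k$, with an absolute constant, for every nondegenerate continuum with connected complement. The function $\Phi_k-\Phi^k$ vanishes at infinity, so the maximum principle gives $|\Phi_k(0)|\ge e^{k\fg(0)}-C\sqrt k-1$. Take $q_1=\Phi_k/\Phi_k(0)$, with $k$ a sufficiently large multiple of $d^{-2/3}b^{1/6}\log\kappa$.
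\end{proof}

\end{document}
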